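# Optimal Proper Online Learning Requires Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chase and Mehalel proved that every class of Littlestone dimension $d$ has a randomized proper online learner with $O(d\log T)$ expected mistakes in $T$ rounds. We prove that for every $d\ge2$, attaining this rate can require remembering a constant fraction of the input, although $d$ stored examples suffice for an optimal improper learner. More generally, with room for $m$ examples, the best worst-case strategy is to restart their learner every $m$ rounds. This holds up to a constant factor down to $m\approx T^{1/d}$. Below that point, the optimal mistake bound is $(T^d/m)^{1/(d+1)}$ up to logarithmic factors. All our lower bounds hold for i.i.d. examples.

## 1 Introduction

In Littlestone's model of online learning [Lit88], a learner faces $T$ examples labeled by an unknown member of a class $\mathcal H\subset\{0,1\}^{\mathcal X}$, and commits to a classifier before seeing each of them. The optimal number of mistakes is the Littlestone dimension $d=\mathtt L(\mathcal H)$. It is attained by the Standard Optimal Algorithm (SOA), which only needs to remember the at most $d$ examples on which it erred.

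The classifiers used by SOA need not belong to $\mathcal H$. A *proper* learner must draw its classifier from a distribution over $\mathcal H$. Hanneke, Livni and Moran [HLM21] constructed proper learners with $o(T)$ expected mistakes, and Daskalakis and Golowich [DG22] reached $O(d\log^6T)$. Chase and Mehalel [CM26] then proved the bound $O(d\log T)$ and showed that it is tight for worst-case classes.

Measured in mistakes, properness therefore costs a logarithmic factor. However, the learner of [CM26] maintains $T^{3d}$ experts whose state depends on the whole history. Can their theorem be strengthened so that the learner, like SOA, remembers only a small part of the past? We show that it cannot, and we determine what is achievable with any given memory.

### 1.1 Results

A learner has *memory $m$* if between rounds it keeps at most $m$ past examples and $m\lceil\log T\rceil$ further bits. Computation is unrestricted. Let $\mathtt M_d(T,m)$ be the optimal expected mistake bound of a proper learner with memory $m$, in the worst case over classes of Littlestone dimension at most $d$.

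> **Theorem 1.1.** Fix $\delta\in(0,1)$. For all $d\ge2$ and $d^2\le m\le T\le(m/d)^{(1-\delta)d}$,
> $$\mathtt M_d(T,m)=\Theta\Big(\frac Tm\cdot d\log m\Big),$$
> where the constants depend only on $\delta$.

The upper bound comes from running the learner of [CM26] for $m$ rounds, erasing the memory, and starting again. The theorem says that nothing does better by more than a constant factor.

In particular, take $\delta=1/4$. For every $K$ there are $c,C>0$ such that, for all $d\ge2$ and $T\ge Cd^2$, some class of dimension at most $d$ forces more than $Kd\log T$ mistakes on every proper learner with memory $cT$.

Theorem 1.1 stops near $m=T^{1/d}$ because a different strategy takes over there.

> **Theorem 1.2.** There is a universal constant $C$ such that for every fixed $d\ge1$ and all $Cd\le m\le T$,
> $$\mathtt M_d(T,m)=\tilde\Theta\Big(\min\Big\{\frac Tm,\ \Big(\frac{T^d}{m}\Big)^{1/(d+1)}\Big\}\Big).$$
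> Here $\tilde\Theta$ hides factors that depend only on $d$, and powers of $\log T$.

So with memory comparable to that of SOA, the price of properness is $\tilde\Theta(T^{d/(d+1)})$ rather than $\log T$.

Both lower bounds allow the learner to fill the same number of bits with arbitrary data. The examples in the hard classes are short, so one might still hope that long examples can be replaced by short sketches. This fails already in dimension three.

> **Theorem 1.3.** Let $M\ge1$, $T\ge20M^2$ and $b\ge10\log T$ be integers. There is a class of Littlestone dimension at most $3$, over a domain of size at most $2^b$, on which every proper learner with at most $bT/(3000M^3)$ bits of memory has an expected mistake bound of at least $M/7$.

Thus $O(\log T)$ mistakes require $\Omega(bT/\log^3T)$ bits however long the examples are, while SOA uses $O(b)$ bits. We do not determine the right power of $M$ in Theorem 1.3, or the exact logarithmic factors in Theorem 1.2.

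| Learner | Memory | Mistake bound | Reference |
|---|---|---|---|
| Improper | $d$ | $d$ | [Lit88] |
| Proper | unbounded | $O(d\log^6T)$ | [DG22] |
| Proper | unbounded | $\Theta(d\log T)$ | [CM26] |
| Proper | as in Theorem 1.1 | $\Theta((T/m)\,d\log m)$ | **this work** |
| Proper | $Cd\le m\le T^{1/d}$ | $\tilde\Theta((T^d/m)^{1/(d+1)})$ | **this work** |

*Table 1: Worst-case bounds for Littlestone dimension $d$ and large $T$.*

### 1.2 Comparison with the PAC setting

Proper PAC learning to error $\epsilon$ takes $\Theta(\frac d\epsilon\log\frac1\epsilon)$ examples for worst-case classes of VC dimension $d$ [BHMZ20]. Our proof shows that a one-pass proper learner may have to *store* that many.

Indeed, apply Corollary 5.5(a) below with $q\in[\frac1{4\epsilon},\frac1{2\epsilon})$. For fixed $\alpha>0$ and small $\epsilon$, a proper learner that succeeds with probability $2/3$ from at most $(4\epsilon)^{-(1-\alpha)d}$ examples needs as many bits as it takes to write $\Omega(\frac d\epsilon\log\frac1\epsilon)$ examples. An improper learner for the same class needs $d$ examples and a counter.

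The closest separations that we know concern other models. Kane, Livni, Moran and Yehudayoff [KLMY19] separate proper from improper learning in two-party communication. Chen, Papadimitriou and Peng [CPP22] separate them in multi-pass continual learning, where the memory bound grows with the number of tasks. Memory bounds for prediction with expert advice [Sha14, SWXZ22, PR23] allow arbitrary loss vectors and do not restrict the Littlestone dimension.

Our main lower bound builds on the method of Raz [Raz16, Raz17], extended in [GRT18, BOY18]. Garg, Kothari, Liu and Raz [GKLR21] showed that the method gives larger memory bounds when each example carries little information, and their bound for noisy parities was recently made optimal [LPN26]. These theorems give sample bounds of the form $|\mathcal H|^{\Omega(1)}$. To reach $d=2$, and to locate the transition at $m=T^{1/d}$, we need the exact exponent. For parities, the exponent is studied in [Par26].

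## 2 Proof sketches

### 2.1 Upper bound

The covering lemma of [CM26] gives a dichotomy for every class $V$. Either some distribution over $V$ imitates SOA up to error $\epsilon$, or $V$ is covered by $N=\tilde O(1/\epsilon)$ classes of smaller dimension. This produces a tree with at most $N^d$ leaves, which [CM26] explore all at once.

We explore it depth first. That requires storing one branch and costs about $\epsilon T+N^d$ mistakes. With memory $m$ we divide the tree among $\Omega(m/d)$ searches, which reduces the second term to $\tilde O(N^d/m)$. It remains to optimize $\epsilon$.

### 2.2 Lower bound

The hypotheses are the points $v\in\mathbb F_q^d$ and the instances are affine hyperplanes. The adversary presents random hyperplanes that avoid the target, all labeled $0$. Every other hypothesis has error exactly $1/q$, so a proper learner pays $1/q$ per round until it can name the target.

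We compare this input with uniformly random hyperplanes. One example raises the likelihood of any $v$ by a factor of at most $1+2/q$, and different $v$ behave pairwise independently. A high-moment argument in the style of Raz then shows that, as long as all likelihoods stay bounded, a typical memory state can favor only a few points. To keep the likelihoods bounded we discard the excess probability mass.

Discarding in every round would cost order $T^2$, since round $t$ may have order $t$ favored points. We instead discard along a hierarchy of time intervals, each time measuring the likelihood from the start of the interval. The cost of a level is then nearly linear in $T$, and this yields the exact exponent.

## 3 Basic preliminaries

Logarithms are base $2$ unless written $\ln$, and $T\ge2$.

### 3.1 Concept classes and the Littlestone dimension

For $V\subset\{0,1\}^{\mathcal X}$ write $V_{x\to y}=\{h\in V:h(x)=y\}$. The Littlestone dimension is determined by two rules:

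- $\mathtt L(\emptyset)=-1$, and $\mathtt L(V)\ge0$ for nonempty $V$.
- $\mathtt L(V)\ge j+1$ if and only if some $x$ has $\mathtt L(V_{x\to0})\ge j$ and $\mathtt L(V_{x\to1})\ge j$.

If a deterministic learner makes at most $j$ mistakes on all realizable sequences, then $\mathtt L(V)\le j$ [Lit88].

Let $\mathsf{SOA}_V(x)$ be a label $y$ maximizing $\mathtt L(V_{x\to y})$. For nonempty $V$ of finite dimension,
$$y\ne\mathsf{SOA}_V(x)\quad\Longrightarrow\quad\mathtt L(V_{x\to y})<\mathtt L(V).\tag{1}$$

### 3.2 Online learning with bounded memory

The adversary fixes a sequence $(x_t,y_t)_{t\le T}$ consistent with some $h^\star\in\mathcal H$. In round $t$, a proper learner chooses a finitely supported distribution $P_t$ over $\mathcal H$. It then sees $(x_t,y_t)$ and suffers the loss $\Pr_{h\sim P_t}[h(x_t)\ne y_t]$.

An *$s$-bit learner* has states $Z_0,Z_1,\dots$, where $Z_0$ is fixed and each $Z_t$ takes at most $2^s$ values. The distribution $P_t$ is a function of $(t,Z_{t-1})$, and $Z_t$ is a function of $(t,Z_{t-1},x_t,y_t)$. When the instances come from a finite set $\mathcal X$, a learner with memory $m$ is an $s$-bit learner for
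$$s=m\big(\log(2|\mathcal X|+1)+\lceil\log T\rceil\big).\tag{2}$$

In the lower bounds, the learner may also read an unlimited random string, independent of the input, at no cost in memory. Our inputs are drawn from distributions that do not depend on the learner. We may therefore fix this string and treat the learner as deterministic. The upper bounds use no such string.

## 4 The upper bound

### 4.1 Preliminaries for the proof

**Theorem 4.1** ([CM26]). If $\mathtt L(\mathcal H)\le d$, there is a deterministic map from histories to distributions over $\mathcal H$ whose total loss on every realizable sequence of length at most $T$ is $O(d\log T)$.

Call a nonempty class $V$ *$\epsilon$-good* if some finitely supported distribution $P_V$ over $V$ satisfies $\Pr_{h\sim P_V}[h(x)\ne\mathsf{SOA}_V(x)]\le\epsilon$ for all $x$. A class of dimension $0$ consists of one function and is $\epsilon$-good.

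The next lemma is the covering lemma of [CM26]. We repeat their argument to record the size of the cover.

**Lemma 4.2.** For $d\ge1$ and $\epsilon\in(0,1)$ there is an integer $N\ge2$, with $N=O(\frac d\epsilon\log\frac{2d}\epsilon)$, such that the following holds. Every nonempty $V$ with $\mathtt L(V)\le d$ that is not $\epsilon$-good is a union of classes $V_1,\dots,V_N$ with $\mathtt L(V_i)<\mathtt L(V)$.

*Proof.* The class $\{h\oplus\mathsf{SOA}_V:h\in V\}$ has Littlestone dimension, and hence VC dimension, at most $d$. The minimax theorem holds for classes of finite Littlestone dimension, with finitely supported strategies [HLM21, Corollary 7]. It gives a distribution on $\mathcal X$ under which every $h\in V$ differs from $\mathsf{SOA}_V$ with probability at least $\epsilon/2$.

By the $\epsilon$-net theorem [HW87], there are $N$ points $z_i$ such that every $h\in V$ differs from $\mathsf{SOA}_V$ on one of them. Put $V_i=\{h\in V:h(z_i)\ne\mathsf{SOA}_V(z_i)\}$ and use (1). ∎

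### 4.2 Proof of the upper bound

Store the examples of the current block of $m$ rounds, and apply Theorem 4.1 to each block separately. For $2\le m\le T$ this gives
$$\mathtt M_d(T,m)=O\big((T/m)\,d\log m\big).\tag{3}$$
This is the upper bound of Theorem 1.1, and the first term of Theorem 1.2.

For the second term, fix $\epsilon\in[1/T,1)$, and fix $P_V$ or $V_1,\dots,V_N$ for every nonempty $V\subset\mathcal H$. An *expert* is specified by sets $J_1,\dots,J_d\subset[N]$. It executes $\mathsf{Search}(\mathcal H,0)$, and it *dies* if this call returns.

> $\mathsf{Search}(V,j)$
> 1. If $V=\emptyset$, return.
> 2. If $V$ is $\epsilon$-good, predict with $P_V$ until a round in which $y_t\ne\mathsf{SOA}_V(x_t)$. Call this round an *update*. Then execute $\mathsf{Search}(V_{x_t\to y_t},j)$ and return.
> 3. Otherwise, *split*: execute $\mathsf{Search}(V_i,j+1)$ for each $i\in J_{j+1}$ in increasing order, and return.

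Every recursive call lowers the dimension, so a chain of calls contains at most $d$ splits. A live expert has loss at most $\epsilon$ in every round that is not an update.

**Lemma 4.3.** For every integer $1\le w\le N^d$ there is a family of at most $w$ experts such that, on every realizable sequence, each expert makes at most $d+1+4N^d/w$ updates and some expert never dies.

*Proof.* Choose $g\in\{0,\dots,d-1\}$ with $N^g\le w\le N^{g+1}$, and put $r=\lfloor w/N^g\rfloor$. Partition $[N]$ into $r$ parts of size at most $2N/r$. Take all experts for which $J_1,\dots,J_g$ are singletons, $J_{g+1}$ is one of the parts, and the remaining sets equal $[N]$. Their number $rN^g$ lies between $w/2$ and $w$.

A call on a class of dimension at most $i\ge0$ makes at most $N^i$ updates. This holds for $i=0$, and follows by induction from $\max\{1+N^{i-1},N\cdot N^{i-1}\}\le N^i$.

Until the $(g+1)$st split, an expert's calls form one chain with at most $d+1$ updates. That split starts at most $2N/r$ calls on classes of dimension at most $d-g-1$. Together they make at most $2N^{d-g}/r\le4N^d/w$ updates.

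If $h^\star\in V$, then step 2 keeps $h^\star$ in the class, and in step 3 some $V_i$ contains $h^\star$. By induction on the dimension, such a call never returns when all the index sets it uses equal $[N]$.

The execution up to the first split at level $j$ depends only on the input and on $J_1,\dots,J_{j-1}$. So we can choose $J_1,\dots,J_{g+1}$ one after another, each containing an index $i$ with $h^\star\in V_i$ at the corresponding split. If that split never occurs, we choose arbitrarily. The resulting expert never dies. ∎

The learner runs these experts and predicts with the uniform mixture of the live ones. This is a distribution over $\mathcal H$. Order the experts by decreasing lifetime. While the $i$th is alive, at least $i$ experts are alive, so each of its updates costs the learner at most $1/i$. The total loss is therefore at most
$$\epsilon T+(d+1+4N^d/w)(1+\ln w).\tag{4}$$

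Between rounds, a live expert is described by its chain of at most $d$ recursive calls. Each call is recorded by an example or by an index in $[N]$. Since $d\le T$ and $\epsilon\ge1/T$, this takes $d$ examples and $O(d\log T)$ bits. Hence memory $m\ge Cd$ accommodates $w=\min\{N^d,\lfloor m/(Cd)\rfloor\}$ experts, for a universal $C$.

Take $\epsilon=(Tm)^{-1/(d+1)}$. Then $\epsilon T=1/(\epsilon^dm)=(T^d/m)^{1/(d+1)}\ge1$ and $N=O_d(\epsilon^{-1}\log T)$. So (4) is $O_d\big((T^d/m)^{1/(d+1)}\log^{d+1}T\big)$. Together with (3), this proves the upper bound of Theorem 1.2. ∎

## 5 The lower bound

### 5.1 The hard class

Let $q$ be a power of two and let $n=q^d$. On the domain $\mathcal X_q=\mathbb F_q^d\times\mathbb F_q$, define
$$\mathcal H_{d,q}=\{h_v:v\in\mathbb F_q^d\},\qquad h_v(a,a_0)=1[\langle a,v\rangle=a_0].$$

**Observation 5.1.** $\mathtt L(\mathcal H_{d,q})\le d$.

*Proof.* Maintain the affine subspace of those $v$ that agree with all positive examples. Predict $1$ exactly when the whole subspace satisfies the current equation. Mistakes occur only on positive examples, and each lowers the dimension of the subspace. ∎

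Let $X$ be uniform in $\mathcal X_q$. The variables $h_v(X)$ have mean $1/q$ and are pairwise independent, because for $u\ne v$ the pair $(\langle a,u\rangle-a_0,\langle a,v\rangle-a_0)$ is uniform in $\mathbb F_q^2$.

Let $D_v$ be the uniform distribution on $h_v^{-1}(0)$. Its density relative to $X$ is $\rho_v=\frac q{q-1}(1-h_v)$. The variables $\rho_v(X)$ are pairwise independent and satisfy
$$\mathbb E\rho_v(X)=1,\qquad\rho_v-1\le2/q,\qquad\operatorname{Var}\rho_v(X)\le2/q.\tag{5}$$

The adversary draws $v$ uniformly and presents i.i.d. instances from $D_v$, labeled $0$. Every $h_u$ with $u\ne v$ has error exactly $1/q$. The expected loss in round $t$ is therefore
$$\big(1-\mathbb E\,P_t(h_v)\big)/q.\tag{6}$$
Here $\mathbb E\,P_t(h_v)$ is the success probability of a randomized guess of $v$ made from $Z_{t-1}$.

### 5.2 Guessing the target requires memory

**Lemma 5.2.** Consider an $s$-bit learner and put $\ell=s+\ln(nq)$. Let $B\ge2$ and $k\ge1$ be integers, let $2/q\le\lambda\le4\ell$, and put
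$$\Lambda=e^\lambda,\qquad\eta=\frac1q\Big(1+\frac{4\ell}{\lambda^2}\Big)e^{8\ell/(\lambda q)}.$$
For every $t\le B^k$, any guess of $v$ made from $Z_t$ is correct with probability at most
$$\big(\Lambda+kB^{k+1}\Lambda^{3k+1}\eta\big)/n.$$

In this subsection, $\mathbb E$ and $\Pr$ refer to running the learner on i.i.d. *uniform* instances $X_1,X_2,\dots$, labeled $0$. We consider only states that have positive probability in this run. They include all states reachable under any $D_v$.

For a nonnegative function $f$ of the state at time $t-1$, define
$$(K_{t,v}f)(z)=\mathbb E[f(Z_{t-1})\rho_v(X_t)\mid Z_t=z].$$
If $f$ is the density of a measure relative to the law of $Z_{t-1}$, then $K_{t,v}f$ is the density, relative to the law of $Z_t$, of its image after one example from $D_v$. The operator $K_{t,v}$ is linear, is monotone, and preserves expectations.

A *truncation* of a time interval $(t_0,t_1]$ is a family of functions $\theta_{t,v}$ from the states at time $t$ to $[0,1]$, for $t_0<t\le t_1$ and $v\in\mathbb F_q^d$. It defines
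$$f_{t_0,v}=1,\qquad f_{t,v}=\theta_{t,v}\cdot K_{t,v}f_{t-1,v}.$$
Its *height* is the largest value of any $f_{t,v}$, and its *final height* is the largest value of any $f_{t_1,v}$. Its *cost* is the total discarded mass,
$$\sum_v\big(1-\mathbb Ef_{t_1,v}(Z_{t_1})\big)=\sum_v\sum_{t=t_0+1}^{t_1}\mathbb E\big[\big((1-\theta_{t,v})K_{t,v}f_{t-1,v}\big)(Z_t)\big].\tag{7}$$

**Lemma 5.3 (Concatenation).** Suppose a truncation of $(t_0,t_1]$ has height at most $\Gamma$, final height at most $\Lambda$, and cost $\kappa$. Suppose a truncation of $(t_1,t_2]$ has height at most $\Gamma'$ and cost $\kappa'$. Together they form a truncation of $(t_0,t_2]$ with height at most $\max\{\Gamma,\Lambda\Gamma'\}$ and cost at most $\kappa+\Lambda\kappa'$.

*Proof.* Let $f'$ denote the functions of the second truncation, and $f$ those of the combined one. We have $f_{t_1,v}\le\Lambda=\Lambda f'_{t_1,v}$. By linearity and monotonicity, $f_{t,v}\le\Lambda f'_{t,v}$ for all $t\ge t_1$. The bound on the cost follows from (7). ∎

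**Lemma 5.4 (Clipping).** Suppose a truncation of an interval of length $\tau\ge1$ has height at most $\Gamma$. Its final height can be reduced to at most $\Lambda$, without increasing its height, at an additional cost of at most $\tau\Gamma^2\eta$.

*Proof.* Fix a nonempty set $A\subset\mathbb F_q^d$, and let $r=4\ell/\lambda\ge1$. Define
$$Y_t=\frac1{|A|}\sum_{v\in A}f_{t,v}(Z_t),\qquad W_t=\frac1{|A|}\sum_{v\in A}f_{t-1,v}(Z_{t-1})\big(\rho_v(X_t)-1\big).$$
Since $\theta_{t,v}\le1$, we have $Y_t\le\mathbb E[Y_{t-1}+W_t\mid Z_t]$. Put $\xi=W_t/(1+Y_{t-1})$, and note that $\xi>-1$. By Jensen's inequality,
$$\mathbb E(1+Y_t)^r\le\mathbb E\big[(1+Y_{t-1})^r(1+\xi)^r\big].$$

Condition on $Z_{t-1}$. By (5), $\xi$ has mean zero and is at most $2/q$. By pairwise independence and the bound on the height,
$$\mathbb E[\xi^2\mid Z_{t-1}]\le\frac2q\cdot\frac{\sum_{v\in A}f_{t-1,v}(Z_{t-1})^2}{|A|^2(1+Y_{t-1})^2}\le\frac{2\Gamma Y_{t-1}}{q|A|(1+Y_{t-1})^2}\le\frac\Gamma{2q|A|}.$$
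For $y\le y_0$ and $y_0\ge0$ we have $e^y\le1+y+\frac12y^2e^{y_0}$. Hence
$$\mathbb E[(1+\xi)^r\mid Z_{t-1}]\le\mathbb E[e^{r\xi}\mid Z_{t-1}]\le1+\frac{r^2e^{2r/q}\Gamma}{4q|A|}.$$
Starting from $Y_{t_0}=1$ and iterating gives
$$\mathbb E(1+Y_{t_1})^r\le2^r\exp\Big(\frac{\tau r^2e^{2r/q}\Gamma}{4q|A|}\Big).\tag{8}$$

For a final state $z$, let $A_z=\{v:f_{t_1,v}(z)>\Lambda\}$. Suppose that $\Pr[Z_{t_1}=z]\ge e^{-\ell}$ and $A_z\ne\emptyset$, and apply (8) to the fixed set $A=A_z$. Since $1+\Lambda\ge2e^{\lambda/2}$, the left side is at least $e^{-\ell}2^re^{r\lambda/2}=2^re^\ell$. Rearranging,
$$|A_z|\le\frac{4\tau\ell\Gamma}{\lambda^2q}\,e^{8\ell/(\lambda q)}.\tag{9}$$
The states of probability less than $e^{-\ell}$ have total probability at most $2^se^{-\ell}\le1/(nq)$.

Now decrease $\theta_{t_1,v}$ so that $f_{t_1,v}$ becomes $\min\{f_{t_1,v},\Lambda\}$. This adds at most $\Gamma\,\mathbb E|A_{Z_{t_1}}|$ to the cost. By (9), and by $|A_z|\le n$ for the rare states, this is at most
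$$\frac{4\tau\ell\Gamma^2}{\lambda^2q}e^{8\ell/(\lambda q)}+\frac\Gamma q\le\tau\Gamma^2\eta.\qquad∎$$

*Proof of Lemma 5.2.* We claim that for $0\le j\le k$, every interval of length at most $B^j$ has a truncation with height at most $\Lambda^{j+1}$, final height at most $\Lambda$, and cost at most
$$\kappa_j:=jB^{j+1}\Lambda^{2k+1+j}\eta.$$

For $j=0$ take $\theta=1$. This has cost zero and height at most $1+2/q\le\Lambda$.

For $j\ge1$, divide the interval into at most $B$ consecutive pieces of length at most $B^{j-1}$. Append their truncations one at a time by Lemma 5.3, and apply Lemma 5.4 after each. Before a piece is appended, the final height is at most $\Lambda$. The height therefore never exceeds $\Lambda\cdot\Lambda^j\le\Lambda^{k+1}$. The total cost is at most
$$B\big(\Lambda\kappa_{j-1}+B^j\Lambda^{2k+2}\eta\big)\le\kappa_j,$$
which proves the claim.

Apply the claim to $(0,t]$ with $j=k$. Under $D_v$, the law of $Z_t$ has density $K_{t,v}\cdots K_{1,v}1\ge f_{t,v}$. The difference between these two densities has mass $1-\mathbb Ef_{t,v}(Z_t)$.

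Let $G(v\mid z)$ be the probability of guessing $v$ from state $z$. The success probabilities, summed over all targets, are at most
$$\sum_v\mathbb E\big[f_{t,v}(Z_t)\,G(v\mid Z_t)\big]+\kappa_k\le\Lambda+\kappa_k.$$
Divide by $n$. ∎

### 5.3 Proof of the lower bounds in Theorems 1.1 and 1.2

We use Lemma 5.2 twice: first with a constant number of levels, and then with logarithmically many.

**Corollary 5.5.** Let $s\ge1$. In each of the following cases, every guess of $v$ made by an $s$-bit learner from at most $T$ examples succeeds with probability at most $1/2$. Consequently, every proper $s$-bit learner has expected total loss at least $T/(2q)$.

(a) $\alpha\in(0,1)$, $q\ge q_\alpha$, $T\le n^{1-\alpha}$ and $s\le c_\alpha q\ln^2n$. Here $q_\alpha,c_\alpha>0$ depend only on $\alpha$.

(b) $q\ge C_1\ell\log T$ and $q^{d+1}\ge C_1T\ell\log^3T$. Here $C_1$ is a universal constant.

*Proof.* (a) Take
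$$k=\lceil4/\alpha\rceil,\quad B=\lceil T^{1/k}\rceil,\quad\beta=\frac\alpha{4(3k+1)},\quad\lambda=\beta\ln n,\quad c_\alpha=\frac{\alpha\beta}{64}.$$
For $q_\alpha$ large enough, $2/q\le\lambda\le\ell$ and $\ell\le2c_\alpha q\ln^2n$. Thus $8\ell/(\lambda q)\le\frac\alpha4\ln n$ and $\ell/(\lambda^2q)=O_\alpha(1)$, which gives $\eta=O_\alpha(n^{\alpha/4})$.

Also $\Lambda^{3k+1}=n^{\alpha/4}$ and $B^{k+1}\le2^{k+1}T^{1+1/k}\le2^{k+1}n^{1-3\alpha/4}$. So the bound of Lemma 5.2 is $O_\alpha(n^{-\alpha/4})$. This is at most $1/2$ when $q_\alpha$ is large enough, since $n\ge q$.

(b) Take $B=2$, $k=\lceil\log T\rceil$ and $\lambda=1/k$. For large $C_1$ we have $q\ge k\ell\ge2k$, so $\lambda$ is admissible and $\eta\le5e^8k^2\ell/q$. The bound of Lemma 5.2 is at most
$$\frac en+\frac{20e^{12}\,Tk^3\ell}{q^{d+1}},$$
which is at most $1/2$ for large $C_1$.

In both cases, the statement about the loss follows from (6). ∎

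*Proof of the lower bound in Theorem 1.1.* Put $\mu=m/d\ge d$ and $\alpha=\delta/2$. If $\mu$ is below a constant depending on $\delta$, then $d$, $m$ and $T$ are all bounded in terms of $\delta$. In that case it suffices that a class with two functions forces loss $1/2$ in the first round. So assume that $\mu$ is large.

Let $q$ be the least power of two with $q\ge Q\mu/\ln\mu$, where $Q\ge1$ will depend only on $\delta$. For large $\mu$ we have $q\ge q_\alpha$ and $q\ge\mu^{1-\alpha}$. Hence
$$T\le\mu^{(1-2\alpha)d}\le\mu^{(1-\alpha)^2d}\le n^{1-\alpha}.$$
By (2), the learner has $s\le C_0m\ln n$ bits, for a universal $C_0$. Moreover $m=\mu d\le qd\ln\mu/Q\le2q\ln n/Q$. Choosing $Q\ge2C_0/c_\alpha$ gives $s\le c_\alpha q\ln^2n$.

By Corollary 5.5(a), the expected loss is at least
$$\frac T{2q}\ge\frac{T\ln\mu}{4Q\mu}\ge\frac{T\,d\ln m}{8Qm},$$
where the last step uses $\mu\ge\sqrt m$. ∎

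*Proof of the lower bound in Theorem 1.2.* Let $q$ be the least power of two with
$$q\ge Q\max\big\{m\log^2T,\ (Tm\log^4T)^{1/(d+1)}\big\},$$
where $Q\ge2$. Since $m\le T$, equation (2) gives $\ell=O(dm\log T\log Q)$. For $Q$ large enough in terms of $d$, both conditions of Corollary 5.5(b) hold. The expected loss is at least
$$\frac T{2q}=\Omega_d\Big(\min\Big\{\frac T{m\log^2T},\ \Big(\frac{T^d}{m\log^4T}\Big)^{1/(d+1)}\Big\}\Big).\qquad∎$$

**Remark.** As in [CM26], gluing gives one class that serves all $T$ and $m$. Take the disjoint union of the domains $\mathcal X_q$, and extend each hypothesis by $1$ outside its own domain. The dimension is at most $d+1$, since the first negative example identifies $q$. Hypotheses belonging to other values of $q$ err on every example from $D_v$, so both lower bounds persist.

### 5.4 Long examples

The proof of Theorem 1.3 hides a line among random points. It uses the standard device of recording the learner's state at a few checkpoints. Lines over finite fields are also used to force the storage of long examples in [CPP22].

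*Proof of Theorem 1.3.* Let $R=\lceil T/M\rceil\ge20$ and $p=2^{\lfloor(b-\log T)/2\rfloor}$. Then $\log p\ge0.4b$ and $p\ge T^4\ge(10M)^4$. The domain is $[R]\times\mathbb F_p^2$, which has size at most $2^b$. For a block $i\in[R]$ and a nonvertical line $u\subset\mathbb F_p^2$, define
$$h_{i,u}(j,z)=1[j=i\text{ and }z\notin u].$$

This class has dimension at most $3$. Predict $0$ until a mistake reveals $i$. Then predict $1$ on block $i$, except at known points of $u$. Two further mistakes determine $u$.

The adversary draws $(i,u)$ uniformly and presents i.i.d. instances $(j_t,z_t)$, labeled $0$. The index $j_t$ is uniform. The point $z_t$ is uniform on $u$ if $j_t=i$, and uniform on $\mathbb F_p^2$ otherwise.

Every hypothesis from a block other than $i$ has error $(1-1/p)/R\ge1/(2R)$. It therefore suffices to show that $i$ cannot be guessed from the state with probability above $0.4$. The total loss is then at least $0.6T/(2R)\ge M/7$. We may consider a guess made at time $T$, since an earlier state can be frozen until then.

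Divide the rounds into $K=20M^2$ consecutive segments of length at most $2T/K$. Let $\Pi$ be the list of states at the ends of the segments. Write $\mathbf j=(j_1,\dots,j_T)$ and $I_i=\{t:j_t=i\}$. Call $i$ *spread* if $I_i$ meets each segment at most once. The probability that $i$ is not spread is at most
$$K\cdot\frac{(2T/K)^2}{2R^2}\le0.1.$$

Consider the *null* run, in which every $z_t$ is uniform, and write $\mathbb E_0$ for its expectation. Let $\mu_t$ be the law of $z_t$ given $(\mathbf j,\Pi)$ in this run. Let $\Delta_t$ be the relative entropy of $\mu_t$ from the uniform distribution, in nats. The $z_t$ are independent, so
$$\sum_t\mathbb E_0\Delta_t=\sum_tI(z_t;\Pi\mid\mathbf j)\le H(\Pi\mid\mathbf j)\le Ks.\tag{10}$$

Given $\mathbf j$, each value of $\Pi$ specifies a product set over the segments. Hence the segments are independent given $(\mathbf j,\Pi)$. For spread $i$, the likelihood ratio of $\Pi$ under target $(i,u)$, relative to the null run, is therefore $\prod_{t\in I_i}p\mu_t(u)$. The total variation distance between these two laws of $\Pi$, given $\mathbf j$, is
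$$\mathbb E_0\Big[\Big(1-\prod_{t\in I_i}p\mu_t(u)\Big)_+\,\Big|\,\mathbf j\Big]\le\sum_{t\in I_i}\mathbb E_0\big[(1-p\mu_t(u))_+\,\big|\,\mathbf j\big].\tag{11}$$

To bound a summand, delete from $\mu_t$ all points of mass above $p^{-3/2}$. Let $\nu_t$ be the remaining measure and $\beta_t$ the deleted mass. With $\varphi=p^2\mu_t$, the quantity $\Delta_t$ is the uniform average of the nonnegative function $\varphi\ln\varphi-\varphi+1$. Keeping only the deleted points gives
$$\Delta_t\ge\beta_t\big(\tfrac12\ln p-1\big)\ge\tfrac14\beta_t\ln p.$$

Now let $u$ be a uniform nonvertical line. For distinct points $z$, the events $z\in u$ have probability $1/p$ and are pairwise independent or disjoint. So $p\nu_t(u)$ has mean $1-\beta_t$ and variance at most $p\sum_z\nu_t(z)^2\le p^{-1/2}$. Consequently,
$$\mathbb E_u(1-p\mu_t(u))_+\le\beta_t+p^{-1/4}\le\frac{4\Delta_t}{\ln p}+p^{-1/4}.$$

In the null run, a guess equals the independent index $i$ with probability $1/R$. Average (11) over $i$, $u$ and $\mathbf j$, and use (10). In the real run, the guess is correct with probability at most
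$$\frac1R+0.1+\frac{4Ks}{R\ln p}+\frac T{Rp^{1/4}}.$$
For $s\le bT/(3000M^3)$, each of the four terms is at most $0.1$. ∎
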